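# A short proof of validity and exact separation for the tree of hubs inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main result of Contreras, Fernández and Marín on the Tree of Hubs Location Problem is an exponential family of valid inequalities, together with an exact separation procedure. We derive both parts, for arbitrary nonnegative demands, from one expression for the slack of an inequality. Validity needs a single flow conservation equation and no property of trees. For separation, we show that for each ordered pair of the $n$ nodes the smallest slack is attained by one of at most $n$ explicit inequalities, obtained by sorting. The knapsack subproblems of the original procedure are thus eliminated, and a point of the linear relaxation is separated with $O(n\log n)$ arithmetic operations and comparisons per pair.

*Keywords:* Hub location; Valid inequalities; Exact separation

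## 1. Introduction

In a hub network, traffic between many origins and destinations is gathered at a few nodes and carried between them at reduced cost. When links between hubs are expensive, it is natural to build as few as possible. This leads to the Tree of Hubs Location Problem (THLP) of Contreras et al. (2010), in which the hubs are joined by a tree.

Those authors gave a flow formulation and strengthened it by generalizing the mixed dicut inequalities of fixed-charge network flow (Van Roy and Wolsey, 1985; Ortega and Wolsey, 2003). We take their main theorem to be Propositions 4–6 of their paper, which establish the validity and the exact separation of this family. Their validity proof follows the flow along the tree. Their separation procedure splits the domain of a piecewise linear function into intervals and solves, for each interval, a binary program with a two-sided knapsack constraint.

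Mixed dicut inequalities were later used for cycles of hubs by Contreras et al. (2017). Blanco and Marín (2019) carried the family over to trees with upgraded hubs. They too justify it through the tree structure. They refer to the original procedure for exact separation, report that it can be costly, and implement a search over a subfamily.

In this paper we prove the same theorem without routes, intervals or knapsack problems. Both tools are classical. The case distinction in the validity proof is the usual one for mixed dicut inequalities. The reduction from arbitrary subsets to initial segments of a sorted list is familiar from the Gale–Ryser theorem (Gale, 1957). Moreover, the slack turns out to be a bipartite binary quadratic function of rank one, a class for which Punnen et al. (2015) give an $O(n\log n)$ optimization algorithm. Our contribution is to observe that these ideas settle the THLP family in a few lines, which we have not found in earlier work. No outside result is used in proving validity or separation.

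Sections 2 and 3 recall the problem and its formulation. Section 4 contains the proof, in Propositions 2 and 3, and recovers the original statements. Section 5 compares it with the earlier arguments, and Section 6 concludes.

## 2. Description of the problem

Let $N=\{1,\dots,n\}$. The data are demands $W_{ij}\ge 0$ and unit costs $c_{ij}\ge 0$ for $i,j\in N$, with $c_{ii}=0$, a discount factor $\alpha\in[0,1]$, and an integer $p$ with $3\le p\le n-1$. Put $O_i=\sum_jW_{ij}$ and $D_i=\sum_jW_{ji}$.

A solution selects $p$ hubs, joins them by a tree, and allocates each node $i$ to one hub $a(i)$, with $a(i)=i$ for hubs. Demand $W_{ij}$ travels from $i$ to $a(i)$, along the tree to $a(j)$, and then to $j$. Costs on the tree are multiplied by $\alpha$, and the total routing cost is minimized.

Contreras et al. (2010) also state that the problem is NP-hard. Although this is not used later, we include a direct proof, adapted from the reduction of Kariv and Hakimi (1979) for the $p$-median problem.

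**Proposition 1.** *For every fixed rational $\alpha\in[0,1]$, finding an optimal THLP solution is NP-hard.*

**Proof.** It is NP-complete to decide whether a graph on $N$ has a dominating set of size $p$, that is, $p$ nodes such that every other node is adjacent to one of them (Garey and Johnson, 1979). We may assume $3\le p\le n-1$. For $i\ne j$, set $W_{ij}=1$, and let $c_{ij}$ be $1$ on edges and $2$ otherwise. Set $W_{ii}=n^3$.

The demands $W_{ii}$ cost $2n^3s$ in total, where $s=\sum_i c_{i,a(i)}$ is an integer with $s\ge n-p$. All other demands together cost less than $2n^3$. So the optimum is below $2n^3(n-p+1)$ exactly when $s=n-p$ is attainable, which means that a dominating set of size $p$ exists. □

## 3. Integer programming formulation

We use the formulation of Contreras et al. (2010), with their constraint numbers. The binary variable $z_{ik}$ indicates that $i$ is allocated to $k$, so $z_{kk}=1$ marks a hub. One binary variable, written either $y_{km}$ or $y_{mk}$, indicates that the edge $\{k,m\}$ is in the tree. For $k\ne m$, the continuous variable $x_{ikm}\ge0$ is the flow from origin $i$ on arc $(k,m)$. The model minimizes

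$$\sum_{i,k}(c_{ik}O_i+c_{ki}D_i)z_{ik}+\alpha\sum_i\sum_{k\ne m}c_{km}x_{ikm}$$

subject to

$$\sum_k z_{ik}=1\qquad (i\in N),\tag{1}$$

$$\sum_k z_{kk}=p,\tag{2}$$

$$z_{km}+y_{km}\le z_{mm}\qquad (k<m),\tag{3}$$

$$z_{mk}+y_{km}\le z_{kk}\qquad (k<m),\tag{4}$$

$$x_{ikm}+x_{imk}\le O_i\,y_{km}\qquad (i\in N,\ k<m),\tag{5}$$

$$O_iz_{im}+\sum_{k\ne m}x_{ikm}=\sum_{k\ne m}x_{imk}+\sum_{j}W_{ij}z_{jm}\qquad (i\ne m),\tag{6}$$

$$\sum_{k<m}y_{km}=p-1.\tag{7}$$

We call its feasible set $X$. The linear relaxation allows $y$ and $z$ to take values in $[0,1]$.

To ensure that $y$ describes a tree, Contreras et al. (2010) assume that the pairs with $W_{ij}+W_{ji}>0$ form a connected graph. The results below hold with or without this assumption.

## 4. Valid inequalities and their separation

Fix $i,m\in N$, possibly equal, and let $K=N\setminus\{m\}$ and $M=N\setminus\{i,m\}$. For $F\subseteq K$ and $j\in N$, write

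$$x(F)=\sum_{k\in F}x_{ikm},\qquad y(F)=\sum_{k\in F}y_{km},\qquad d_j=z_{jm}-z_{im}.$$

The family under study, numbered (14) in Contreras et al. (2010), is

$$x(K\setminus F)+\Big(\sum_{j\in J\cup\{m\}}W_{ij}\Big)\,y(F)\ \ge \sum_{j\in J\cup\{m\}}W_{ij}\,d_j\qquad(F\subseteq K,\ J\subseteq M).\tag{8}$$

The case $J=\emptyset$ is their mixed-cut inequality. Subtracting the right-hand side from the left and collecting terms by destination gives the slack

$$\Delta(F,J)=x(K\setminus F)+\sum_{j\in J\cup\{m\}}W_{ij}\,\big(y(F)-d_j\big).\tag{9}$$

Both proofs rest on the signs of the differences $y(F)-d_j$.

### 4.1. Validity

**Proposition 2.** *Every point of $X$ satisfies all inequalities (8).*

**Proof.** If $y(F)\ge d_j$ for all $j$, every term of (9) is nonnegative. Otherwise $y(F)<z_{hm}-z_{im}$ for some $h$, and integrality forces

$$y(F)=0,\qquad z_{hm}=1,\qquad z_{im}=0.$$

Then $z_{mm}=1$, either because $h=m$ or by (3)–(4). Hence $i\ne m$, and (6) applies. By (5), $x(F)=0$. Using (6) with $z_{im}=0$, we obtain

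$$x(K\setminus F)=x(K)\ \ge\ \sum_{j\in N}W_{ij}z_{jm}\ \ge \sum_{j\in J\cup\{m\}}W_{ij}\,d_j,$$

which is (8). □

### 4.2. Separation problem

Now let $(x,y,z)$ be any real vector. List the nodes $j\in M$ in nonincreasing order of $z_{jm}$, breaking ties arbitrarily. For $t=0,\dots,|M|$, let $J_t$ consist of the first $t$ nodes, and set

$$Q_t=\sum_{j\in J_t\cup\{m\}}W_{ij},\qquad F_t=\{k\in K:\ x_{ikm}>Q_t\,y_{km}\}.$$

This rule for choosing $F$, once $J$ is known, is due to Contreras et al. (2010). What removes their knapsack problems is that only the sets $J_t$ have to be tried.

**Proposition 3.** *For every real vector $(x,y,z)$,*

$$\min_{F\subseteq K,\ J\subseteq M}\Delta(F,J)=\min_{0\le t\le |M|}\Delta(F_t,J_t).\tag{10}$$

*In particular, some inequality (8) is violated if and only if one given by a pair $(F_t,J_t)$ is violated.*

**Proof.** Take a minimizing pair $(F,J)$. With $F$ fixed, including $j$ in $J$ adds $W_{ij}(y(F)-d_j)$ to (9). Since $W_{ij}\ge0$, replacing $J$ by $\{j\in M: z_{jm}>z_{im}+y(F)\}$ does not increase $\Delta$. This set is $J_t$ for some $t$.

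With $J_t$ fixed, each $k\in K$ contributes $Q_ty_{km}$ to the left-hand side of (8) if $k\in F$, and $x_{ikm}$ otherwise. The set $F_t$ selects the smaller value for every $k$, so $(F_t,J_t)$ is also a minimizing pair. □

This completes the proof of validity and exact separation. To confirm that nothing has been lost, we recover Propositions 5 and 6 of Contreras et al. (2010), writing their binary vector $\beta$ as a set $S$.

**Corollary 4.** *Let $(x,y,z)$ belong to the linear relaxation. For $Q\ge0$, put $L(Q)=\min_{F\subseteq K}\{x(K\setminus F)+Q\,y(F)\}$.*

*(a) The set $\{k\in K: x_{ikm}/y_{km}\ge Q\}$ attains $L(Q)$, where indices with $y_{km}=0$ may be placed arbitrarily.*

*(b) The number*

$$v=\min_{S\subseteq N,\ m\in S}\Big\{L\Big(\sum_{j\in S}W_{ij}\Big)-\sum_{j\in S}W_{ij}d_j\Big\}$$

*equals the minimum (10). Hence some inequality (8) is violated exactly when $v<0$.*

**Proof.** (a) This set selects the smaller of $x_{ikm}$ and $Qy_{km}$ for each $k$. If $y_{km}=0$, both vanish by (5).

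(b) By the definition of $L$, the number $v$ is the minimum of (9) when $J\cup\{m\}$ is replaced by an arbitrary set $S$ containing $m$. The only new option is to include $i$ when $i\ne m$. Since $d_i=0$, this adds $W_{ii}\,y(F)\ge0$ and cannot lower the minimum. □

### 4.3. Overall separation algorithm

For each pair $(i,m)$, Proposition 3 gives the following procedure.

1. Sort $M$, and compute all $Q_t$ and $R_t=\sum_{j\in J_t\cup\{m\}}W_{ij}d_j$ as partial sums.
2. Find $t$ minimizing $\Delta(F_t,J_t)=x(K\setminus F_t)+Q_t\,y(F_t)-R_t$.
3. If this value is negative, return the inequality given by $(F_t,J_t)$. Otherwise all inequalities (8) for this pair hold.

Direct evaluation takes $O(n^2)$ operations. A second sort improves this bound.

**Proposition 5.** *If $y\ge0$, and in particular on the linear relaxation, an inequality (8) of smallest slack can be found with $O(n\log n)$ arithmetic operations and comparisons for one pair $(i,m)$, and with $O(n^3\log n)$ for all pairs.*

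**Proof.** Step 1 takes $O(n\log n)$ operations. If $y_{km}=0$, membership of $k$ in $F_t$ does not depend on $t$. Sort the other indices by increasing $x_{ikm}/y_{km}$. Since $Q_t$ is nondecreasing, they leave $F_t$ in this order and never return. The sums $x(K\setminus F_t)$ and $y(F_t)$ can therefore be maintained for all $t$ with $O(n)$ further operations. □

## 5. Comparison with the earlier proofs

The validity arguments of Contreras et al. (2010) and Blanco and Marín (2019) first interpret a feasible point as a routing on a tree. They then identify the unique hub from which the flow of origin $i$ enters $m$, and ask whether it lies in $F$. Proposition 2 works directly with the constraints at node $m$. It uses neither connectivity nor uniqueness of paths, and constraints (1), (2) and (7) play no part. It therefore holds for any hub network modelled with (3)–(6), binary $y$ and $z$, and nonnegative flows and demands.

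The larger saving is in separation. The original argument minimizes over $F$ first. This produces the function $L$ and leaves a nonlinear binary problem in $J$. It then needs the breakpoints of $L$, a linear expression on each interval, a truncation of the last interval, and an exact solution of one knapsack-constrained program per interval. No polynomial running time is given. Proposition 3 minimizes over $J$ first, which shows that an optimal $J$ can be taken from a single sorted list. All those steps are replaced by two term-by-term comparisons.

Both procedures find a most violated inequality whenever a violated one exists. The additional cuts that they encounter along the way may differ.

## 6. Conclusions and further research

For nonnegative demands, the validity and exact separation of the tree of hubs inequalities both follow from the slack formula (9). At integer points, a negative difference $y(F)-d_j$ reduces the inequality to a consequence of flow conservation. At fractional points, the negative differences select an initial segment of a sorted list, which yields a strongly polynomial separation algorithm.

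We have made no computational tests. It remains to be seen whether this separation is cheap enough to be worthwhile throughout the branching tree, since the original algorithm applies separation only at the root.

## References

Blanco, V., Marín, A., 2019. Upgrading nodes in tree-shaped hub location. Computers and Operations Research 102, 75–90. arXiv:1802.05252.

Contreras, I., Fernández, E., Marín, A., 2010. The Tree of Hubs Location Problem. European Journal of Operational Research 202, 390–400.

Contreras, I., Tanash, M., Vidyarthi, N., 2017. Exact and heuristic approaches for the cycle hub location problem. Annals of Operations Research 258, 655–677.

Gale, D., 1957. A theorem on flows in networks. Pacific Journal of Mathematics 7, 1073–1082.

Garey, M.R., Johnson, D.S., 1979. Computers and Intractability: A Guide to the Theory of NP-Completeness. Freeman, San Francisco.

Kariv, O., Hakimi, S.L., 1979. An algorithmic approach to network location problems. II: The $p$-medians. SIAM Journal on Applied Mathematics 37, 539–560.

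Ortega, F., Wolsey, L.A., 2003. A branch-and-cut algorithm for the single-commodity, uncapacitated, fixed-charge network flow problem. Networks 41, 143–158.

Punnen, A.P., Sripratak, P., Karapetyan, D., 2015. The bipartite unconstrained 0–1 quadratic programming problem: Polynomially solvable cases. Discrete Applied Mathematics 193, 1–10.

Van Roy, T.J., Wolsey, L.A., 1985. Valid inequalities and separation for uncapacitated fixed charge networks. Operations Research Letters 4, 105–112.
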